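\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*\dep{{=\mkern-1.2mu}}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\EC}[1]{\mathrm{D}_{#1}(\exists,\wedge)}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\Ptime}{\mathrm{PTIME}}
\newcommand{\nl}{\mathrm{NL}}
\newcommand{\logspace}{\mathrm{L}}
\newcommand{\mM}{\mathfrak{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\Tri}{\mathsf{Tri}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Zero}{\mathsf{Zero}}
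\newcommand{\words}{\{0,1\}^*}

\begin{document}

\title{Existential Conjunctions of Binary Dependence Atoms Realize Every Data Complexity in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the possible data complexities of formulas built from dependence atoms by conjunction and existential quantification alone, with no disjunction, negation, equality or relation symbols. If all atoms have arity at most one, model checking is in logarithmic space. If atoms $\dep(x,y,z)$ of arity two are allowed, then every nontrivial language in NP is log-space equivalent to the model-checking problem of such a formula. The number of free variables can be bounded by an absolute constant. Alternatively, under polynomial-time reductions, the number of quantifiers can be so bounded. Hence, unless $\Ptime=\np$, this fragment has no PTIME/NP-complete dichotomy and its tractability frontier is undecidable. The results hold under both strict and lax semantics.
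\end{abstract}

\section{Introduction}

This article is about the data complexity of the simplest existentially quantified formulas of dependence logic \cite{vaananen07}. A dependence atom $\dep(x_1,\ldots,x_k,y)$, said to have arity $k$, holds in a set of assignments, or team, if the values of $x_1,\ldots,x_k$ determine the value of $y$. We consider formulas
\begin{equation}\label{shape}
\exists y_1\ldots\exists y_q\,(\alpha_1\wedge\cdots\wedge\alpha_p)
\end{equation}
in which every $\alpha_i$ is a dependence atom. In database terms, model checking for \eqref{shape} asks whether $q$ missing columns of a table can be filled in, with values from a given finite domain, so that a fixed set of functional dependencies holds. With an unlimited supply of values, the chase answers this question in polynomial time \cite{honeyman82}. All of the difficulty thus comes from the bound on the number of values.

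We first recall some earlier work. Over finite structures, dependence logic defines exactly the downwards closed NP properties of teams that hold of the empty team \cite{kontinenv09}. Bounding the arity of its atoms corresponds to bounding the arity of the functions in existential second-order logic \cite{durand12}. Jarmo Kontinen \cite{kontinen13} showed that a disjunction of two dependence atoms can be NL-complete and that a disjunction of three can be NP-complete. Fr\"ohlich, Kolaitis and Meier \cite{fkm25} classified all disjunctions of two atoms. Barlag et al.\ \cite{barlag26} characterized the first-order rewritable quantifier-free formulas, and Hannula and Hella \cite{hannula19} found complexity thresholds in quantifier-free inclusion logic. Hella and Kolaitis \cite{hella16} connected a universal fragment with disjunction to constraint satisfaction.

Our point of departure is the work of Durand, Kontinen, de Rugy-Altherre and V\"a\"an\"anen \cite{dkrv}. They proved that universal quantification and conjunction keep model checking in logarithmic space, whereas the formula
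\[
\exists x\,\big(\dep(x,r_1,r_2,e,m)\wedge\dep(v_1,v_2,x)\big)
\]
has an NP-complete model-checking problem \cite[Proposition 19 and Theorem 16]{dkrv}. They set the goal of finding fragments with a PTIME/NP-complete dichotomy. The formulas \eqref{shape} are a natural candidate. They only ask for a colouring of the rows of a table subject to constraints on pairs of rows, and constraint satisfaction over a fixed finite template does have a dichotomy \cite{bulatov17,zhuk20}. Moreover, these formulas seem too weak to simulate computations. They cannot name a value, compare the values of two variables, or make a case distinction.

We show that, unless $\Ptime=\np$, there is no such dichotomy, and we find the exact arity at which it fails. For atoms of arity at most one, model checking is always in logarithmic space (Proposition \ref{unary}). For atoms of arity at most two, \emph{every} language in NP other than $\emptyset$ and $\words$ is log-space equivalent to the model-checking problem of a formula \eqref{shape} (Theorem \ref{main}). Thus there are formulas that are complete for NL, complete for PTIME, or equivalent to graph isomorphism. A fixed number of free variables suffices. If polynomial-time reductions are allowed, a fixed number of quantifiers suffices instead. Assuming $\Ptime\neq\np$, no algorithm recognizes the tractable formulas (Corollary \ref{nodich}). Along the way we prove that, on domains of prime size at least 17, conjunction and the two quantifiers suffice to define every property of dependence logic in the empty vocabulary that is invariant under renaming the values of each variable separately (Corollary \ref{capture}).

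Ruling out a dichotomy by realizing all of NP follows Feder and Vardi \cite{feder98}. Our proof has two main steps. The first makes dependence atoms compute on a team that contains \emph{all} tuples of values of certain variables. This is close to network coding, from which we borrow two devices. One is a configuration of seven variables that forces an abelian group. It was used by Dougherty, Freiling and Zeger \cite{dfz06} and by Li \cite{li23} in his proof that network coding is undecidable. The other is the splitting of a message into equal parts, which Rasala Lehman and Lehman \cite{lehman05} used to force the size of an alphabet to be a perfect power. We combine them to obtain a case distinction on domains of prime size.

The second step deals with the fact that the input is an \emph{arbitrary} team. A formula that computes on complete teams might well be NP-hard on incomplete ones, and then it would not be equivalent to the given language. We arrange that each condition imposed by the formula disappears as soon as a single row of the corresponding part of the team is missing. This determines the truth value of the formula on all teams over all sufficiently large domains.

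\section{Preliminaries}

Our formulas have the empty vocabulary, so a structure is just a finite nonempty set $A$. We always write $n=|A|$.

\begin{definition}
A \emph{team} of $A$ with domain $V$ is a set $X$ of assignments $s\colon V\to A$, also called \emph{rows}. It satisfies the atom $\dep(\tu x,y)$ if any two rows that agree on $\tu x$ agree on $y$. The \emph{arity} of the atom is the length of $\tu x$, which may be zero.
\end{definition}

\begin{definition}
The fragment $\EC{k}$ consists of the formulas $\phi=\exists\tu y\,\theta$, where $\theta$ is a conjunction of dependence atoms of arity at most $k$. Let $X$ be a team whose domain is the set of free variables of $\phi$. A \emph{witness} for $X$ is a team that satisfies $\theta$ and is obtained by extending each row of $X$ with one tuple of values from $A$ for $\tu y$. We write $A\models_X\phi$ if a witness exists.
\end{definition}

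This is the strict semantics. The lax semantics allows several extensions of each row. The two agree here, because dependence atoms are preserved in subteams. A team with a larger domain satisfies $\phi$ if and only if its restriction to the free variables does \cite{vaananen07}. We use the universal quantifier only in Corollary \ref{capture}: a team satisfies $\forall w\,\phi$ if the team of all extensions of its rows by a value for $w$ satisfies $\phi$.

We write $\tu x\to y$ for $\dep(\tu x,y)$, and $\tu x\to y,z$ for the conjunction of $\tu x\to y$ and $\tu x\to z$. The formula $\Tri(x,y,z)$ is the conjunction of $xy\to z$, $xz\to y$ and $yz\to x$. To \emph{rename} a variable in a team means to apply an injective function to the values of that variable alone. Renaming does not affect the truth of any dependence atom.

\subsection{Complexity classes and Fagin's theorem}

For a fixed formula $\phi$, the problem $\MC(\phi)$ is to decide, given a list of the elements of $A$ and a team $X$, whether $A\models_X\phi$. We denote logarithmic space by $\logspace$. All reductions are many-one. A language is \emph{nontrivial} if it differs from $\emptyset$ and $\words$.

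We also use ordinary first-order logic with equality. A signature is \emph{functional} if it is finite and consists of function symbols, with constants counted as symbols of arity zero. We need Fagin's theorem in the following form.

\begin{theorem}[\cite{fagin74}]\label{fagin}
Let $\mathcal C$ be an isomorphism-closed class in $\np$ of finite structures with at least two elements, whose signature consists of one relation symbol $S$ and a functional part $\tau$. There are a universal sentence $\Theta$ and a quantifier-free formula $\gamma$, in a functional signature containing $\tau$, with the following property. The members of $\mathcal C$ are exactly the structures obtained from the finite models of $\Theta$ by defining $S$ by $\gamma$ and forgetting the function symbols outside $\tau$. If $\mathcal C$ is in $\Ptime$, such a model can be computed from a member of $\mathcal C$ in polynomial time.
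\end{theorem}

This form is obtained from the usual one by replacing relations with characteristic functions and adding Skolem functions. For the last sentence, recall that the relations quantified in Fagin's proof are a linear order and the table of a computation. For a deterministic machine the table can be computed in polynomial time, and the Skolem functions are then found by exhaustive search.

\section{Dependence logic over domains of prime size}

In this section we translate universal first-order sentences into existential conjunctions of dependence atoms. The translation reads the input team only through the following relation.

\begin{definition}
Let $X$ be a team of $A$ with domain $\{x_1,\ldots,x_l,w_1,\ldots,w_r\}$. We put
\[
X^\forall=\{\tu a\in A^l : \text{for every }\tu b\in A^r\text{ some }s\in X\text{ has }s(\tu x\,\tu w)=\tu a\,\tu b\}.
\]
Let $\Psi$ be a first-order sentence and $\gamma(x_1,\ldots,x_l)$ a quantifier-free formula. A relation $R\subseteq A^l$ \emph{fits} $(\Psi,\gamma)$ if there are a model $\mM$ of $\Psi$ with universe $A$ and permutations $\lambda_1,\ldots,\lambda_l$ of $A$ such that $\mM\models\gamma(\lambda_1(a_1),\ldots,\lambda_l(a_l))$ for all $\tu a\in R$.
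\end{definition}

\begin{theorem}\label{translation}
Let $k\geq2$, $1\leq l\leq k$, $m\geq\max(5,k)$ and $r=m+3$. Let $\Psi=\forall u_1\ldots\forall u_m\,\psi$ be a sentence and $\gamma(x_1,\ldots,x_l)$ a formula, where $\psi$ and $\gamma$ are quantifier-free formulas of a functional signature with arities at most $k$. From these one can compute a formula $\phi(x_1,\ldots,x_l,w_1,\ldots,w_r)$ of $\EC{k}$ such that the following hold for all $A$ and $X$.
\begin{enumerate}
\item If $n\geq16$ and $X^\forall$ fits $(\Psi,\gamma)$, then $A\models_X\phi$. A witness can be computed in polynomial time from $X$, the model and the permutations.
\item If $n$ is prime, $X^\forall\neq\emptyset$ and $A\models_X\phi$, then $X^\forall$ fits $(\Psi,\gamma)$.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{From universal sentences to identities}

We first replace $\Psi$ by identities. The method, which uses a switching function, is due to McKenzie \cite{mckenzie75}. On a set of prime size it is especially simple. Call a binary operation $*$ \emph{rectangular} if it satisfies
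\[
x*x=x\qquad\text{and}\qquad (x*y)*z=x*z=x*(y*z).
\]

\begin{lemma}\label{rect}
On a set of prime size, every rectangular operation is one of the two projections. On a set of composite size, there is a rectangular operation with $x*y\notin\{x,y\}$ for some $x,y$.
\end{lemma}

\begin{proof}
Let $*$ be rectangular on $M$ and fix $o\in M$. The identities show that $x\mapsto(x*o,o*x)$ is a bijection from $M$ onto $(M*o)\times(o*M)$, with inverse $(x,y)\mapsto x*y$. If $|M|$ is prime, one factor is a singleton. If it is $o*M$, then $x*y=x*(o*y)=x*(o*x)=x$. The other case is symmetric. For the second claim, take $(x,x')*(y,y')=(x,y')$ on a product of two sets with at least two elements each.
\end{proof}

Add to the signature new constants $\zero,\one$ and new binary symbols $\oplus$, $\otimes$, $\mathrm{eq}$, $\mathrm{neq}$, and define the term
\[
\sw(p,q,x,y):=(\mathrm{eq}(p,q)\otimes x)\oplus(\mathrm{neq}(p,q)\otimes y).
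\]
An algebra is \emph{standard} if $\zero\neq\one$ and $\sw(p,q,x,y)$ equals $x$ for $p=q$ and $y$ for $p\neq q$. For a quantifier-free formula $\chi$, written with $\neg$ and $\wedge$, define a term $t_\chi$ by
\[
t_{p=q}=\sw(p,q,\one,\zero),\quad
t_{\neg\chi}=\sw(t_\chi,\one,\zero,\one),\quad
t_{\chi\wedge\chi'}=\sw(t_\chi,\one,t_{\chi'},\zero).
\]
In a standard algebra, $t_\chi$ has the value $\one$ when $\chi$ is true and $\zero$ when $\chi$ is false. Let $\mathcal E$ consist of the identities saying that $(x,y)\mapsto\sw(p,q,x,y)$ is rectangular for all $p,q$, together with
\[
\sw(p,p,x,y)=x,\quad \sw(p,q,p,q)=q,\quad \sw(\zero,\one,x,y)=y,\quad t_\psi=\one .
\]
Since $m\geq5$, we can write all of them in the variables $u_1,\ldots,u_m$.

\begin{lemma}\label{identities}
For $n\geq2$, every model of $\Psi$ with universe $\Z_n$ has a standard expansion satisfying $\mathcal E$ in which $\zero=0$ and $\one=1$. Every algebra of prime size that satisfies $\mathcal E$ is standard and satisfies $\Psi$.
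\end{lemma}

\begin{proof}
For the first claim, interpret $\oplus,\otimes$ as the ring operations, and $\mathrm{eq},\mathrm{neq}$ as the characteristic functions of equality and inequality. For the second, each operation $\sw(p,q,\cdot,\cdot)$ is a projection by Lemma \ref{rect}. It is the first projection if $p=q$. It is the second if $p\neq q$, because $\sw(p,q,p,q)=q$. The third displayed identity now gives $\zero\neq\one$, and the fourth gives $\Psi$.
\end{proof}

\subsection{The formula and its intended witness}

We now list the atoms of $\phi$ in five groups. All variables other than $\tu x,\tu w$ are existentially quantified. With each variable we give its \emph{intended value} in a row of $X$, and we check that the intended values satisfy the atoms. This will prove part 1 of Theorem \ref{translation}.

For the intended values, assume that $n\geq16$ and that $X^\forall$ fits $(\Psi,\gamma)$. Identify $A$ with the ring $\Z_n$. After renaming $x_1,\ldots,x_l$, Lemma \ref{identities} gives a standard model $\mM$ of $\mathcal E$ on $\Z_n$, with $\zero=0$ and $\one=1$, in which $\gamma$ holds of every tuple in $X^\forall$.

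\paragraph{Group 1: coordinates.}
For $1\leq i\leq r$ take variables $\sigma_i,o_i$ and the atoms
\[
\tu x\to o_i,\qquad \sigma_io_i\to w_i .
\]
The variables $\sigma_1,\ldots,\sigma_r$ are also called, in this order,
\[
h_1,\ h_2,\ a,\ u_m,\ \ldots,\ u_1 .
\]
If $\tu x\in X^\forall$, the intended value of $\tu o$ is $\tu0$. Otherwise it is the least tuple that does not occur in $X$ as a value of $\tu w$ together with this value of $\tu x$. We put $\sigma_i=w_i-o_i$. The atoms hold, and
\begin{equation}\label{missing}
\tu\sigma\neq\tu0\quad\text{in every row with }\tu x\notin X^\forall .
\end{equation}

\paragraph{Group 2: addition.}
Take a variable $h_0$ and the atoms $\Tri(h_0,h_1,h_2)$. For a variable $v$, let $\Shift(v)$ consist of the following atoms, with three new variables $v^0,v^1,v^2$:
\[
\Tri(v,h_i,v^i)\quad(i=0,1,2),\qquad v^1h_2\to v^0,\qquad v^2h_1\to v^0 .
\]
We include $\Shift(a)$ now and further instances below. The intended values $h_0=h_1+h_2$ and $v^i=v+h_i$ satisfy all these atoms. If $\Shift$ has been included for $p$, $q$ and $v$, let $\Sum(p,q,v)$ denote the atom
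\[
p^1q^2\to v^0 .
\]
It holds of the intended values provided that $v=p+q$, since then $v^0=p^1+q^2$.

\paragraph{Group 3: collisions.}
For $i=1,2$ take variables $b_{i1},b_{i2}$ and the atoms
\[
u_i\to b_{i1},b_{i2},\qquad b_{i1}b_{i2}\to u_i .
\]
For $j=0,1$ take variables $g_j,p_j,q_j$ and the atoms
\[
ah_1\to g_j,\qquad a\to p_j,\qquad p_jq_j\to a,g_j .
\]
For each $j\in\{0,1\}$ and $i,i'\in\{1,2\}$ take two further variables $d,d'$ and the atoms
\begin{equation}\label{pack}
dd'\to p_j,\,b_{1i},\,b_{2i'} .
\end{equation}

The intended values of $b_{i1},b_{i2}$ are the two digits of $u_i$ in base $\lceil\sqrt n\rceil$. Partition $A$ into sets $C_0,C_1$ whose sizes differ by at most one, and fix $c_j\in C_j$. Let $\delta_j$ be $0$ if $a\in C_j$ and $1$ otherwise, so that $\delta_0+\delta_1=1$. We put
\[
g_j=\delta_jh_1,\qquad
(p_j,q_j)=\begin{cases}(a,h_1)&\text{if }a\notin C_j,\\ (c_j,a)&\text{if }a\in C_j.\end{cases}
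\]
Then $(p_j,q_j)$ determines $a$ and $g_j$. As $n\geq16$, the triple $(p_j,b_{1i},b_{2i'})$ takes at most
\[
(\lceil n/2\rceil+1)\,\lceil\sqrt n\rceil^2\leq\frac{19n}{32}\cdot\frac{25n}{16}<n^2
\]
values. We let $(d,d')$ be an injective code of this triple, which satisfies \eqref{pack}.

If $\Shift(v)$ has been included, let $\Zero_j(v)$ consist of the following atoms, with three new variables $y,y',y''$:
\[
av^0\to y,\qquad av^2\to y',\qquad g_jy'\to y,\qquad ah_0\to y'',\qquad yy''\to v .
\]
The intended values are $y=\delta_jv^0$, $y'=\delta_jv^2$ and $y''=\delta_jh_0$. Then $y=g_j+y'$ and $y-y''=\delta_jv$. Hence $\Zero_j(v)$ holds provided that $v=0$ whenever $a\in C_j$.

\paragraph{Group 4: terms.}
Define the terms
\[
\varepsilon=t_{\neg\gamma(\tu x)\wedge u_1=\zero},\qquad
\mu=\sw(\varepsilon,\one,u_2,\zero),\qquad
\nu_i=\sw(\varepsilon,\one,\zero,u_i)\quad(2\leq i\leq m).
\]
Let $T$ be the least set closed under subterms that contains these terms, the variables $\tu x,\tu u$, both sides of every identity in $\mathcal E$, and the term $\hat f:=f(u_1,\ldots,u_q)$ for every function symbol $f$, where $q$ is the arity of $f$. For each $t\in T$ take a variable $[t]$, where $[x_i]$ is $x_i$ and $[u_i]$ is $u_i$. For $t=f(t_1,\ldots,t_q)$ in $T$, include the atom
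\begin{equation}\label{termatom}
[t_1]\cdots[t_q]\to[t].
\end{equation}
For each $t\in T$ take variables $[t]_0,[t]_1$ and include, for $j=0,1$,
\begin{gather*}
a\,[t]\to[t]_j,\qquad \Shift([t]_j),\qquad \Zero_j([t]_j),\\
\Shift([t]),\qquad \Sum([t]_0,[t]_1,[t]).
\end{gather*}
For all $t,t'\in T$ take a variable $z_{t,t'}$ and include
\[
[t]_1[t']_0\to z_{t,t'},\qquad \Shift(z_{t,t'}),\qquad \Sum([t]_1,[t']_0,z_{t,t'}).
\]
Finally include
\begin{align}
z_{t_1,u_1}\cdots z_{t_q,u_q}&\to z_{t,\hat f} &&\text{for } t=f(t_1,\ldots,t_q)\text{ in }T,\label{copy}\\
z_{t,u_1}&\to z_{t',u_1} &&\text{for each identity } t=t'\text{ in }\mathcal E.\label{equal}
\end{align}

The intended value of $[t]$ is the value of $t$ in $\mM$ at $(\tu x,\tu u)$. We put $[t]_j=\delta_j[t]$ and $z_{t,t'}=[t]_1+[t']_0$. The provisos for $\Sum$ and $\Zero_j$ are then met. The variable $z_{t,t'}$ equals $[t]$ if $a\in C_0$ and $[t']$ if $a\in C_1$. In both cases, the right side of \eqref{copy} is obtained by applying $f^{\mM}$ to the left side, and the two sides of \eqref{equal} are equal. So all atoms of this group hold.

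Variables that switch between two others have been used by Galliani \cite{galliani12} and by Li \cite{li21}. Those constructions rely, respectively, on disjunction and on variables with a prescribed number of values. Neither is available here.

\paragraph{Group 5: the missing row.}
For $2\leq i\leq m$ let $\tilde u_i$ denote the variable $[\nu_i]$. Take variables $\tilde h_1,\tilde h_2,\tilde a,a'$ and the atoms
\begin{gather}
[\varepsilon]\,h_i\to\tilde h_i,\qquad [\varepsilon]\,[\mu]^i\to\tilde h_i\qquad(i=1,2),\label{hideh}\\
[\varepsilon]\,a\to\tilde a,\qquad a^1[\mu]^1\to a',\qquad [\varepsilon]\,a'\to\tilde a.\label{hidea}
\end{gather}
Now $\tilde\sigma_i$ is defined for all $i<r$, that is, for every coordinate except $\sigma_r=u_1$. For $1\leq i<r$ take variables $v_i,e_i$ and the atoms
\begin{gather}
v_i\tilde\sigma_i\to\sigma_i,\label{decode}\\
v_1\to e_1,\qquad e_{i-1}v_i\to e_i\quad(1<i<r),\qquad e_{r-1}\to[\varepsilon].\label{chain}
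\end{gather}

The intended values from Group 4 satisfy $[\varepsilon]\in\{0,1\}$, $[\mu]=[\varepsilon]u_2$ and $\tilde u_i=(1-[\varepsilon])u_i$. We put
\[
\tilde h_i=(1-[\varepsilon])h_i,\quad \tilde a=(1-[\varepsilon])a,\quad a'=a^1-[\mu]^1,\quad v_i=[\varepsilon]\sigma_i .
\]
If $[\varepsilon]=0$, then $[\mu]^i=h_i$ and $a'=a$. Hence \eqref{hideh} and \eqref{hidea} hold. So does \eqref{decode}, since $\sigma_i=v_i+\tilde\sigma_i$. Let $e_i$ be $0$ if $v_1=\cdots=v_i=0$, and $1$ otherwise. For \eqref{chain} it suffices to show that $e_{r-1}=[\varepsilon]$. This is clear if $[\varepsilon]=0$. If $[\varepsilon]=1$, then $\gamma(\tu x)$ fails and $\sigma_r=0$. In particular $\tu x\notin X^\forall$. By \eqref{missing} there is an $i<r$ with $v_i=\sigma_i\neq0$, so $e_{r-1}=1$.

\medskip
This completes the definition of $\phi$. The atoms $\tu x\to o_i$, \eqref{termatom} and \eqref{copy} have arity at most $k$, and all others have arity at most two. The intended values form a witness and are computable in polynomial time. Part 1 of Theorem \ref{translation} is proved.

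\subsection{The case of an arbitrary witness}

We turn to part 2. Suppose that $n$ is prime, that $R:=X^\forall$ is nonempty, and that $X$ has a witness. Let $Y$ consist of the rows of the witness with $\tu x\in R$. Then $Y$ satisfies all the atoms, and each variable takes at most $n$ values in $Y$. From now on, ``row'' means a row of $Y$.

For each tuple in $R$, exactly $n^r$ rows have this value of $\tu x$. By Group 1, they have pairwise different values of $\tu\sigma$. Therefore $(\tu x,\tu\sigma)$ maps $Y$ bijectively onto $R\times A^r$. In other words, we can specify a row by choosing the values of $\tu x\in R$, $h_1$, $h_2$, $a$ and $u_1,\ldots,u_m$ freely.

Call a variable \emph{plain} if its value is a function of $(\tu x,a,\tu u)$. By \eqref{termatom}, each $[t]$ is a function of $(\tu x,\tu u)$. It follows that $a$, $[t]$, $[t]_j$ and $z_{t,t'}$ are plain. These are all the variables for which $\Shift$ was included.

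The first part of the next lemma is the group configuration of \cite{dfz06} and \cite[Proposition 6]{li23}. We include a proof.

\begin{lemma}\label{group}
\leavevmode
\begin{enumerate}
\item The variables $h_0,h_1,h_2$ can be renamed to take values in $\Z_n$ so that $h_0=h_1+h_2$.
\item If $\Shift(v)$ is included, then $v,v^0,v^1,v^2$ can be renamed to take values in $\Z_n$ so that $v^i=v+h_i$. This remains true if the same constant is added to all four variables.
\item After these renamings, if $\Sum(p,q,v)$ is included, then $v-p-q$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By $\Tri(h_0,h_1,h_2)$ and $\Tri(a,h_0,a^0)$, we have $a^0=F(h_1,h_2,a)$ for a function $F\colon A^3\to A$ that is bijective in each argument. It has the following property.
\begin{quote}
$(*)$ If two triples have the same value under $F$ and agree in some position, then they still have the same value under $F$ after this common entry is replaced by any other.
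\end{quote}
Indeed, for the first, second and third position, $F$ is a function of the entry in that position and of $a^2$, $a^1$ and $h_0$, respectively. The latter variable depends only on the other two entries. When the entry is fixed, this function maps at most $n$ values onto $A$, so it is injective. Thus the two triples give the same value to the latter variable, and $(*)$ follows.

Choose a triple and call its value under $F$ zero. Rename the three arguments so that the chosen triple becomes $(0,0,0)$ and
\[
F(x,0,0)=F(0,x,0)=F(0,0,x)=x .
\]
Put $x+y:=F(x,y,0)$. Applying $(*)$ to the displayed equations gives
\[
F(x,y,0)=F(x,0,y)=F(0,x,y)=F(y,x,0),
\]
so $+$ is commutative. Applying $(*)$ to $F(x,y,0)=F(x+y,0,0)$ and to $F(0,y,z)=F(0,y+z,0)$ gives
\[
(x+y)+z=F(x,y,z)=x+(y+z).
\]
The operation is also cancellative and has the neutral element $0$. It therefore defines a group of prime order $n$, which we identify with $\Z_n$. Since $F(h_1,h_2,0)$ is an injective function of $h_0$, we can rename $h_0$ as $h_1+h_2$.

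(2) As $v$ is plain, each of its values $c$ occurs with all values of $h_1,h_2$. Write $v^i=f_i(v,h_i)$, where each $f_i(c,\cdot)$ is a bijection onto $A$. Fix a value $c'$ of $v$ and rename $v^i$ so that $f_i(c',h)=h$ for all $h$. Every pair of values of $(v^1,h_2)$ occurs in a row with $v=c'$, and in such rows $v^0=v^1+h_2$. By the atom $v^1h_2\to v^0$, this equation holds in all rows. Similarly $v^0=v^2+h_1$. Hence
\[
f_0(c,h_1+h_2)=f_1(c,h_1)+h_2=f_2(c,h_2)+h_1 .
\]
Let $\lambda(c)=f_0(c,0)$. Taking $h_2=-h_1$ shows that $f_i(c,h)=\lambda(c)+h$ for $i=1,2$, and then also for $i=0$. The atom $h_1v^1\to v$ shows that $\lambda$ is injective. Rename $v$ by $\lambda$.

(3) In any row, change $h_1$ to $-p$ and $h_2$ to $-q$. This does not change the plain variables $p,q,v$. In the new row, $p^1=q^2=0$ and $v^0=v-p-q$. The claim follows from $p^1q^2\to v^0$.
\end{proof}

The next lemma recovers a case distinction. It uses primality twice: $n$ is not a square, and $\Z_n$ has no nontrivial proper subgroup.

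\begin{lemma}\label{collision}
For $j=0,1$ there is a value $\alpha_j$ of $a$ such that every variable $v$ for which $\Zero_j(v)$ is included is constant on the rows with $a=\alpha_j$.
\end{lemma}

\begin{proof}
Write $\#v$ for the number of values of $v$ in $Y$. Since $b_{11}b_{12}\to u_1$, we have $\#b_{11}\cdot\#b_{12}\geq n$. As $n$ is not a square, $\#b_{1i}>\sqrt n$ for some $i$. Likewise $\#b_{2i'}>\sqrt n$ for some $i'$. The variables $p_j,b_{1i},b_{2i'}$ are functions of $a,u_1,u_2$, respectively, so all combinations of their values occur. By \eqref{pack},
\[
\#p_j\cdot\#b_{1i}\cdot\#b_{2i'}\leq n^2,
\]
and hence $\#p_j<n$. By $p_jq_j\to a,g_j$, the pair $(a,g_j)$ takes fewer than $n^2$ values. Now $g_j$ is a function of $(a,h_1)$. So there are $\alpha_j$ and $h\neq h'$ such that $g_j$ has the same value at $(\alpha_j,h)$ and at $(\alpha_j,h')$.

Let $y,y',y''$ be the auxiliary variables of $\Zero_j(v)$, and consider only rows with $a=\alpha_j$. On these rows, $y=\kappa(v+h_1+h_2)$ for some function $\kappa$ on $\Z_n$. Take two rows with $h_1=h$ and $h_1=h'$ that agree on $\tu x$ and on all other coordinates. They agree on $v^2$, hence on $y'$. They also agree on $g_j$, hence on $y$. As $h_2$ is arbitrary, $\kappa$ has the period $h-h'\neq0$. This element generates $\Z_n$, so $y$ is constant.

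By the last two atoms of $\Zero_j(v)$, the value of $v$ is now a function of $h_0$. In particular, $v$ is constant on the rows with $a=\alpha_j$ and $h_1=h_2=0$. Since $v$ is plain, it is constant on all rows with $a=\alpha_j$.
\end{proof}

We now fix the additive constants left free in Lemma \ref{group}. First, by Lemma \ref{collision}, we arrange that $[t]_j=0$ whenever $a=\alpha_j$. Then, by part 3 of Lemma \ref{group}, we choose the constants of $[t]$ and $z_{t,t'}$ so that
\[
[t]=[t]_0+[t]_1,\qquad z_{t,t'}=[t]_1+[t']_0 .
\]
Each variable is adjusted only once. It follows that
\begin{equation}\label{switch}
z_{t,t'}=[t]\ \text{ if }a=\alpha_0,\qquad z_{t,t'}=[t']\ \text{ if }a=\alpha_1 .
\end{equation}
The variables $x_i$ and $u_i$ have also been renamed in this process, and each $u_i$ ranges over all of $\Z_n$. By \eqref{termatom}, we can define an algebra $\mM$ on $\Z_n$ by requiring that $[\hat f]=f^{\mM}(u_1,\ldots,u_q)$ in every row.

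\begin{lemma}\label{algebra}
In every row and for every $t\in T$, the value of $[t]$ is the value of $t$ in $\mM$ at $(\tu x,\tu u)$. Moreover, $\mM$ is standard and satisfies $\Psi$.
\end{lemma}

\begin{proof}
Let $t=f(t_1,\ldots,t_q)$ and let $s$ be a row. The variables $[t],[t_1],\ldots,[t_q]$ do not depend on $a$, so we may assume that $s(a)=\alpha_0$. Choose a row $s'$ with $s'(a)=\alpha_1$ and $s'(u_i)=s([t_i])$ for $i\leq q$. By \eqref{switch}, the two rows agree on the left side of \eqref{copy}. So they agree on its right side, which means that
\[
s([t])=s'([\hat f])=f^{\mM}\big(s([t_1]),\ldots,s([t_q])\big).
\]
The first claim follows by induction on $t$.

Let $t=t'$ be an identity in $\mathcal E$ and let $s$ be a row with $s(a)=\alpha_0$. Choose $s'$ with $s'(a)=\alpha_1$ and $s'(u_1)=s([t])$. By \eqref{switch} and \eqref{equal}, we get $s([t'])=s'(u_1)=s([t])$. Since $s(\tu u)$ is arbitrary, $\mM$ satisfies $\mathcal E$. Now apply Lemma \ref{identities}.
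\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{translation}]
We claim that $\mM\models\gamma(\tu x)$ in every row. Suppose that $\gamma$ fails at a value $\tu c$ of $\tu x$. Let $E$ be the set of the $n^{r-1}$ rows with $\tu x=\tu c$ and $u_1=\zero^{\mM}$. By Lemma \ref{algebra}, on $E$ we have $[\varepsilon]=\one^{\mM}$, $[\mu]=u_2$ and $\tilde u_i=\zero^{\mM}$.

The variables $\tilde h_1,\tilde h_2,\tilde a$ are constant on $E$ as well. Indeed, by \eqref{hideh}, $\tilde h_i$ is a function of $h_i$ on $E$, and also a function of $[\mu]^i=u_2+h_i$. Every value of $h_i$ occurs in $E$ together with $[\mu]^i=0$, so $\tilde h_i$ is constant. By \eqref{hidea}, $\tilde a$ is a function of $a$ on $E$, and also a function of $(a^1,[\mu]^1)$. Every value of $a$ occurs in $E$ together with $a^1=[\mu]^1=0$, namely for $h_1=-a$ and $u_2=a$. So $\tilde a$ is constant.

By \eqref{decode}, different rows of $E$ therefore have different values of $(v_1,\ldots,v_{r-1})$. This tuple thus takes all of its $n^{r-1}$ possible values on $E$. Take a row $s$ with $s(u_1)\neq\zero^{\mM}$. It agrees on $v_1,\ldots,v_{r-1}$ with some row of $E$. By \eqref{chain}, it agrees with that row on $[\varepsilon]$. But $s([\varepsilon])=\zero^{\mM}\neq\one^{\mM}$, a contradiction.

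This proves the claim. Transport $\mM$ to the universe $A$, and extend the renamings of $x_1,\ldots,x_l$ to permutations of $A$. This shows that $R$ fits $(\Psi,\gamma)$.
\end{proof}

Before turning to complexity, we record a consequence for expressive power.

\begin{corollary}\label{capture}
Let $l\geq1$ and let $\mathcal Q$ be a class in $\np$ of pairs $(A,R)$ with $R\subseteq A^l$. Suppose that $\mathcal Q$ contains all pairs $(A,\emptyset)$, is closed under passing to subsets of $R$, and is closed under applying $l$ arbitrary bijections $A\to A'$ to the $l$ columns of $R$. Then there is a conjunction $\theta$ of dependence atoms such that, whenever $|A|$ is a prime at least 17 and $X$ is a team of $A$ with domain $\{x_1,\ldots,x_l\}$,
\[
A\models_X\forall\tu w\,\exists\tu y\,\theta\iff(A,\{s(\tu x):s\in X\})\in\mathcal Q .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{fagin} to the members of $\mathcal Q$ with at least two elements. By the closure properties, for $n\geq2$ a relation $R$ fits $(\Theta,\gamma)$ if and only if $(A,R)\in\mathcal Q$. Apply Theorem \ref{translation} with $k$ and $m$ large enough, and note that $(R\times A^r)^\forall=R$.
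\end{proof}

\section{Data complexity of existential conjunctions}

In this section we locate the tractability frontier in terms of the arity of the atoms.

\subsection{The case of unary atoms}

\begin{proposition}\label{unary}
For every $\phi\in\EC{1}$, the problem $\MC(\phi)$ is in $\logspace$.
\end{proposition}

\begin{proof}
View the unary atoms $v\to v'$ of $\phi$ as the edges of a directed graph. Let $D_0$ be the set of free variables reachable from some variable $v$ such that $\dep(v)$ is an atom of $\phi$. For any variable $v$, let $D(v)$ consist of $D_0$ and the free variables reachable from $v$. Paths of length zero are allowed. The following conditions are clearly necessary for $A\models_X\phi$:
\begin{itemize}
\item the variables in $D_0$ are constant in $X$;
\item each free variable $x$ determines the variables in $D(x)$;
\item for each bound variable $y$, the tuple $D(y)$ takes at most $n$ values in $X$.
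\end{itemize}
If they hold, let each bound variable $y$ be an injective code of the tuple $D(y)$. Then every variable $v$, free or bound, determines $D(v)$ and is determined by it. An atom $v\to v'$ holds because $D(v')\subseteq D(v)$, and an atom $\dep(v)$ holds because $D(v)=D_0$. So the conditions are also sufficient. They can be checked in logarithmic space.
\end{proof}

\subsection{The case of binary atoms}

We encode languages by downwards closed properties of binary relations. As in Berkowitz's slice functions \cite{berkowitz82}, all the information is placed on relations of one cardinality.

\begin{definition}
The \emph{degree} of an element $a$ in a binary relation $R$ is the number of pairs $(a,b)\in R$. The relation \emph{codes} the word $z_1\cdots z_j\in\words$ if its degrees greater than one, listed in increasing order with multiplicities, are $2+z_1,\,4+z_2,\,\ldots,\,2j+z_j$. For a language $L$ and $t\geq1$, the relation $R$ is \emph{$(L,t)$-good} if $|R|<t$, or if $|R|=t$ and $R$ codes no word outside $L$.
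\end{definition}

A relation codes at most one word, and renaming its two columns changes neither this word nor goodness. The next lemma treats a whole family of languages at once, so that the number of variables can be controlled. For $W\subseteq\words\times\words$ we write $W_e=\{z:(e,z)\in W\}$.

\begin{lemma}\label{languages}
Let $W\in\np$. For every sufficiently large $c$, and every $r$ sufficiently large in terms of $W$ and $c$, one can compute from a word $e$ a formula $\phi_e(x_1,x_2,w_1,\ldots,w_r)$ of $\EC{2}$ with the following property. If $n\geq n_e:=\max(16,(|e|+2)^c)$ and $t=\lfloor n^{1/c}\rfloor$, then for all teams $X$,
\begin{equation}\label{exact}
A\models_X\phi_e\iff n\text{ is composite or }X^\forall\text{ is }(W_e,t)\text{-good}.
\end{equation}
If $W\in\Ptime$, then for fixed $e$ a witness can be computed in polynomial time whenever $n\geq n_e$ is prime and $X^\forall$ is $(W_e,t)$-good.
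\end{lemma}

\begin{proof}
Consider structures with a universe $B$ of size at least two, a binary relation $S$, constants $b,b'$ and unary functions $g,g'$. Such a structure \emph{spells} the word $e_1\cdots e_j$ if $j$ is least with $g^j(b)=b'$, and $e_i=1$ exactly when $g'(g^{i-1}(b))=b$. The words that can be spelled on $B$ are those of length less than $|B|$. Let $\mathcal C$ be the class of structures that spell a word $e$ such that $S$ is $(W_e,|B|)$-good. This class is in $\np$, and it is in $\Ptime$ if $W$ is.

Let $\Theta$ and $\gamma_0(x_1,x_2)$ be given for $\mathcal C$ by Theorem \ref{fagin}. For a fixed word $e$, spelling $e$ is expressed by a formula without variables. Let $\Theta_e$ be the conjunction of $\Theta$ and this formula. Neither the signature nor the number of quantifiers of $\Theta_e$ depends on $e$.

We next reduce the arities to two. Let $c\geq2$ be at least the largest arity in the signature of $\Theta$. Take a new binary symbol, and let $\langle y_1,\ldots,y_c\rangle$ be the term obtained by iterating it from the left. For each symbol $f$ of arity $q\geq3$, take a new unary symbol $f'$ and read $f(y_1,\ldots,y_q)$ as an abbreviation of
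\[
f'(\langle y_1,\ldots,y_q,y_q,\ldots,y_q\rangle).
\]
Take further unary symbols $\beta,\pi_1,\ldots,\pi_c$, and write $y\in B$ for $\beta(y)=y$. Let $\Psi'_e$ be a universal sentence saying that
\begin{itemize}
\item $\pi_i(\langle y_1,\ldots,y_c\rangle)=y_i$ for all $y_1,\ldots,y_c\in B$ and $i\leq c$;
\item $B$ contains the constants and is closed under the operations of the signature of $\Theta$;
\item $\Theta_e$ holds with its quantifiers restricted to $B$.
\end{itemize}
In a model of $\Psi'_e$ with universe $A$, the set $B$ carries a model of $\Theta_e$, and $|B|^c\leq n$. Conversely, every model of $\Theta_e$ on a set $B\subseteq A$ with $|B|^c\leq n$ arises in this way. To see this, identify $A$ with $\Z_n$ so that $B=\{0,\ldots,|B|-1\}$, and interpret the binary symbol as $(y,y')\mapsto|B|y+y'$. Then $\langle\cdot\rangle$ is injective on $B^c$, and the remaining symbols can be interpreted accordingly, in polynomial time.

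Finally, take a binary symbol $*$ and constants $d,d'$, and let $\chi$ be the formula $d*d'\neq d\wedge d*d'\neq d'$. Put
\begin{align*}
\Psi_e&:=(\text{$*$ is rectangular})\wedge(\chi\vee\Psi'_e),\\
\gamma&:=\chi\vee\big(x_1\in B\wedge x_2\in B\wedge\gamma_0(x_1,x_2)\big).
\end{align*}
All symbols have arity at most two. The sentence $\Psi_e$ is equivalent to a universal sentence whose number of quantifiers does not depend on $e$. Adding vacuous quantifiers, we may take this number to be $r-3$ for any sufficiently large $r$. Let $\phi_e$ be the formula given by Theorem \ref{translation} with $k=l=2$.

Let $n\geq n_e$. If $n$ is composite, Lemma \ref{rect} gives a model of $\Psi_e$ in which $\chi$ is true, so every relation fits $(\Psi_e,\gamma)$. Suppose that $n$ is prime. Then $\chi$ is false in every model of $\Psi_e$ on $A$. We claim that $R\subseteq A^2$ fits if and only if it is $(W_e,t)$-good.

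If $R$ fits, then a renamed copy of $R$ is contained in a $(W_e,|B|)$-good relation $S\subseteq B^2$ with $|B|^c\leq n$. Thus $|R|\leq|S|\leq|B|\leq t$. If $|R|=t$, then equality holds throughout and $S$ is the copy of $R$. In either case $R$ is $(W_e,t)$-good. Conversely, if $R$ is $(W_e,t)$-good, then each of its columns has at most $t$ values. So $R$ can be renamed to a relation $S$ on a set $B\subseteq A$ of size $t$. Since $t\geq|e|+2$, we can expand $(B,S)$ to a member of $\mathcal C$ that spells $e$. This gives a model of $\Psi_e$, with $*$ a projection, which shows that $R$ fits.

The empty relation is good, so \eqref{exact} follows from the two parts of Theorem \ref{translation}. If $W\in\Ptime$, the model just described is computable in polynomial time by Theorem \ref{fagin}, and hence so is a witness.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
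There is a constant $K$ such that the following hold for every nontrivial language $L\in\np$.
\begin{enumerate}
\item There is a formula $\phi\in\EC{2}$ with at most $K$ free variables such that $\MC(\phi)$ and $L$ are equivalent under log-space reductions.
\item There is a formula $\psi\in\EC{2}$ with at most $K$ quantifiers such that $\MC(\psi)$ and $L$ are equivalent under polynomial-time reductions.
\end{enumerate}
Both formulas can be computed from a nondeterministic machine for $L$ together with a polynomial bound on its running time.
\end{theorem}

\begin{proof}
Fix a prefix-free encoding of pairs $(N,j)$, where $N$ is a nondeterministic machine and $j\geq1$. Let $U$ consist of the words $e1^i0z$ such that $e$ encodes a pair $(N,j)$, $i=(|z|+2)^j$, and $N$ accepts $z$ within $i$ steps. Then $U\in\np$. Given $L$, let $e$ encode a machine for $L$ and an exponent for its running time, and let $U_e$ be the set of words of $U$ that begin with $e$. The map $z\mapsto e1^i0z$, with $i$ as above, reduces $L$ to $U_e$. Since $L$ is nontrivial, $U_e$ also reduces to $L$. Both reductions run in logarithmic space.

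(1) Apply Lemma \ref{languages} to $W=\{(e,z):z\in U\text{ and }e\text{ is a prefix of }z\}$, with $c$ and $r$ fixed independently of $L$. Let $\phi=\phi_e$. It has $r+2$ free variables, and $W_e=U_e$.

We first reduce $U_e$ to $\MC(\phi)$. Given a word $z$, let $n$ be the least prime with $n\geq\max(n_e,(|z|+1)^{2c})$. By Bertrand's postulate, $n$ is polynomial in $|z|$, so it can be found in logarithmic space. Let $A=\{1,\ldots,n\}$ and $t=\lfloor n^{1/c}\rfloor$. Take the pairs $(i,j)$ with $1\leq i\leq|z|$ and $1\leq j\leq2i+z_i$. There are fewer than $(|z|+1)^2\leq t$ of them. Add the pairs $(i,1)$ for $i=|z|+1,|z|+2,\ldots$ until there are exactly $t$ pairs. The resulting relation $R_z$ codes $z$. Let $X_z$ be the team $R_z\times A^r$. By \eqref{exact}, $A\models_{X_z}\phi$ if and only if $z\in U_e$.

Conversely, let $(A,X)$ be an instance of $\MC(\phi)$. If $n<n_e$, then up to isomorphism there are finitely many possibilities for the restriction of $X$ to the free variables, and we look up the answer. Otherwise, in logarithmic space, we test whether $n$ is prime, compute $t$ and $|X^\forall|$, and find the word coded by $X^\forall$, if there is one. By \eqref{exact}, this determines the answer unless $n$ is prime, $|X^\forall|=t$, and $X^\forall$ codes a word $z$. In that case we output $z$. In all other cases we output a fixed member or non-member of $U_e$.

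(2) Apply Lemma \ref{languages}, with the same values of $c$ and $r$, to the two sets
\[
W'=\{(e,z):z\in U\},\qquad W''=\{(e,z):e\text{ is a prefix of }z\}.
\]
Let $\phi'=\exists\tu y\,\theta'$ be the formula for $W'$ and the empty word. It does not depend on $L$. Let $\phi''=\exists\tu v\,\theta''$ be the formula for $W''$ and $e$, with $\tu v$ disjoint from $\tu y$. We leave the variables $\tu v$ free and put
\[
\psi(x_1,x_2,\tu w,\tu v):=\exists\tu y\,(\theta'\wedge\theta'').
\]
The number of quantifiers of $\psi$ does not depend on $L$. A team satisfies $\psi$ if and only if it satisfies both $\theta''$ and $\phi'$.

To reduce $L$ to $\MC(\psi)$, first map the input to a word $z$ beginning with $e$, as above, and construct $X_z$. The relation $R_z$ is $(W''_e,t)$-good and $W''\in\Ptime$. So we can extend $X_z$ in polynomial time with values for $\tu v$ that satisfy $\theta''$. The extended team satisfies $\psi$ if and only if $X_z$ satisfies $\phi'$, that is, if and only if $z\in U$.

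To reduce $\MC(\psi)$ to $U_e$, we again look up the answer if $n<n_e$. Next we check $\theta''$, and the answer is negative if it fails. If it holds, then $A\models_X\phi''$, and the answer is that for $\phi'$. By \eqref{exact} for $\phi'$, we can compute this answer unless $n$ is prime, $|X^\forall|=t$, and $X^\forall$ codes a word $z$. In that case, \eqref{exact} for $\phi''$ shows that $z$ begins with $e$. The answer is then positive if and only if $z\in U_e$, and we output $z$.
\end{proof}

Every element of $A$ occurs in the teams $X_z$. Hence the theorem remains true if the input is just a table, whose missing columns have to be filled with values that already occur in it.

\begin{corollary}\label{nodich}
Assume $\Ptime\neq\np$. Then there is a formula of $\EC{2}$ whose model-checking problem is neither in $\Ptime$ nor $\np$-complete. Furthermore, given $\phi\in\EC{2}$, it is undecidable whether $\MC(\phi)$ is in $\Ptime$, and it is undecidable whether $\MC(\phi)$ is $\np$-complete. These statements hold already for formulas with at most $K$ free variables, and also for formulas with at most $K$ quantifiers.
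\end{corollary}

\begin{proof}
For the first claim, apply Theorem \ref{main} to an intermediate language given by Ladner's theorem \cite{ladner75}. For the others, let $M$ be a Turing machine. Let $L_M$ consist of the empty word and of all $z\in\mathrm{SAT}$ such that $M$ halts on the empty input within $|z|$ steps. This is a nontrivial language in $\np$, and a machine and a time bound for it can be computed from $M$. If $M$ halts, then $L_M$ differs from $\mathrm{SAT}$ in finitely many words and is $\np$-complete. Otherwise $L_M$ is a singleton. The effective construction in Theorem \ref{main} thus reduces the halting problem, or its complement, to each of the two questions.
\end{proof}

The atom $\dep(\tu x,y)$ is equivalent to the conditional independence atom $y\perp_{\tu x}y$ \cite{gradel13}. We therefore obtain the same conclusions for independence logic.

\begin{corollary}
Theorem \ref{main} and Corollary \ref{nodich} hold, under both strict and lax semantics, for existentially quantified conjunctions of conditional independence atoms with at most three distinct variables in each atom.
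\end{corollary}

\section{Conclusion}

We have shown that existential conjunctions of dependence atoms pass from logarithmic space at arity one to every nontrivial log-space degree in NP at arity two. Unless $\Ptime=\np$, a dichotomy of the kind sought in \cite{dkrv} therefore fails for every fragment of dependence or independence logic that contains these formulas. Forbidding disjunction, equality and relation symbols does not restore it, even together with a bound $K$ on the number of quantifiers.

We have not tried to minimize $K$, and we do not know whether a dichotomy holds for a single existential quantifier. That case already contains the problem of deciding whether a partial Latin square has an orthogonal mate: it is expressed by quantifying $y$ in the statement that any two of $x_1,x_2,x_3,y$ determine the other two.

\end{document}
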